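\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newtheorem{defn}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Sharp Learning Rates for Multi-task Regularization Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization networks are a basic method for learning many tasks at once. Their known optimal learning rates either depend on a trace that can grow with the number of tasks or require a separable kernel, and they leave a gap for rough targets. For bounded outputs and an arbitrary bounded operator-valued kernel, we determine the worst-case learning rate up to absolute constants. With $n$ data, smoothness $0<r\le1$, capacity exponent $0<p\le1$ and confidence $1-\delta$, the error is of order $n^{-r/(2r+p)}+(\log(2/\delta)/n)^{\min\{r,1/2\}}$. The bound contains neither $\log n$ nor the number of tasks, which may be infinite. The matching lower bound shows that the slower rate for $2r+p<1$ belongs to the algorithm and not to its analysis. Under the entrywise assumptions of Gui and Zhang, the result improves their exponents in both the number of data and the number of tasks to the best possible ones.
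\end{abstract}

\section{Introduction}

A learning algorithm sees finitely many examples and must predict on inputs it has never met. Its learning rate describes how quickly the prediction approaches the best possible one as examples accumulate. When several tasks are learned together, a full description of this rate has to account for the number $n$ of data, the number $m$ of tasks, and the confidence $1-\delta$.

For a single task, the theory of regularization networks goes back to Cucker, Smale and Zhou \cite{CuckerSmale,SmaleZhou}. Rates are expressed through the smoothness $r$ of the target and the capacity exponent $p$ of the kernel. Write $t=\log(2/\delta)$. Lin, Rudi, Rosasco and Cevher \cite{LRRC} bounded the $L^2$ error by a multiple of $t^2n^{-r/(2r+p)}$ if $2r+p>1$, and of $t(t+\log n)n^{-r}$ otherwise. The first exponent is optimal, and its range can be enlarged under an embedding condition \cite{FS,PRB,ZLL}. Jun, Cutkosky and Orabona \cite{JCO} reached it in expectation for $2r+p<1$ with a truncated and randomized algorithm. They asked for a similar guarantee for the regularization network itself. Mourtada and Rosasco \cite{MR} gave bounds in expectation without logarithms for targets in the hypothesis space.

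Multi-task learning with operator-valued kernels was developed in \cite{EMP,MP}. Gui and Zhang \cite{GZ} proved a rate of order
\begin{equation}\label{GZrate}
t\,m^{\frac{6r-1}{4r+2}}\,n^{-\frac{2r-1}{4r+2}},\qquad \tfrac12<r\le1,
\end{equation}
under entrywise bounds on the kernel and the outputs, and left $0<r\le\frac12$ open. The optimal exponent of $n$ for $r\ge\frac12$ is due to Caponnetto and De Vito \cite{CD}, whose constants involve the trace of the kernel. Li, Meunier, Mollenhauer and Gretton \cite{LMMG} removed the trace and allowed $r<\frac12$; see also \cite{MSMGL}. Their argument needs a separable kernel, that is, a scalar kernel times a fixed operator. Stability arguments apply to general kernels \cite{AK} and have recently been freed of their $\log n$ factor \cite{NN}, but uniform stability does not register the capacity exponent.

The purpose of this paper is to find the exact rate for general kernels. If the outputs are bounded in the Euclidean norm and the kernel in the operator norm, we prove that the worst-case error is of order
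\begin{equation}\label{introrate}
n^{-\frac{r}{2r+p}}+\Bigl(\frac tn\Bigr)^{r}+\Bigl(\frac tn\Bigr)^{1/2},\qquad 0<r\le1,\quad 0<p\le1,
\end{equation}
uniformly in $1\le m\le\infty$ (Theorem \ref{main}). Already for $m=1$, this removes the logarithm from the bound of \cite{LRRC} and gives the exact dependence on $\delta$. It also answers the question of \cite{JCO} in the negative for the untruncated network. In the setting of \cite{GZ}, the leading term becomes $(m^2/n)^{r/(2r+1)}$, and neither exponent can be improved (Corollary \ref{entrywise}).

The usual proofs compare the empirical and population covariance operators in norm. Such a comparison cannot hold uniformly in $m$. We compare the two operators only on random functions of low degree in the sample, and then invert the empirical operator by polynomials.

The paper proceeds as follows. Section 2 describes the learning problem and a notion of capacity suited to many tasks. Section 3 contains the comparison just mentioned. In Section 4 we bound the approximation and sampling errors, construct the lower bounds, and combine them into the final rate.

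\section{Multi-task Learning with Operator-valued Reproducing Kernels}

Let $X$ be a measurable space. Let $Y=\bR^m$ with its Euclidean norm $\|\cdot\|_2$, where $m=\infty$ means $Y=\ell^2$. The sample $\bz=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, consists of independent draws from a probability measure $\rho$ on $Z=X\times Y$ with bounded outputs. We write $\rho_X$ for the marginal on $X$ and $f_\rho(x)=\bE(y\,|\,x)$ for the regression function. The norm of $L^2_\rho=L^2(X,\rho_X;Y)$ is $\|\cdot\|_\rho$. For a function $f:X\to Y$, the essential supremum of $\|f(x)\|_2$ is denoted by $\|f\|_\infty$.

\begin{defn}
A map $K$ from $X\times X$ to the bounded operators on $Y$ is an {\bf operator-valued reproducing kernel} if $K(x,x')=K(x',x)^*$ and $\sum_{i,j}\langle K(x_i,x_j)\xi_j,\xi_i\rangle_2\ge0$ for all finite families $x_i\in X$, $\xi_i\in Y$.
\end{defn}

Such a kernel determines a Hilbert space $\cH_K$ of functions from $X$ to $Y$, with norm $\|\cdot\|_K$ \cite{CDT,MP}. The operator $K_x\xi:=K(\cdot,x)\xi$ maps $Y$ into $\cH_K$ and satisfies $K_x^*f=f(x)$. Throughout, $\cH_K$ is separable, its elements are measurable, and
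\begin{equation}\label{kappa}
\|K_x\|^2=\|K(x,x)\|\le\kappa^2,\qquad x\in X.
\end{equation}
This covers every continuous matrix-valued kernel on a compact metric space.

For $\lambda>0$, the regularization network is
$$
f_{\bz,\lambda}:=\arg\min_{f\in\cH_K}\ \frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2+\lambda\|f\|_K^2 .
$$
Setting the gradient to zero gives
\begin{equation}\label{solution}
(T_\bx+\lambda I)f_{\bz,\lambda}=\frac1n\sum_{i=1}^nK_{x_i}y_i,\qquad T_\bx:=\frac1n\sum_{i=1}^nK_{x_i}K_{x_i}^*.
\end{equation}
In particular, for every $\lambda$ the network lies in
$$
\cH_\bx:=\Bigl\{\sum_{i=1}^nK_{x_i}c_i:\ c_i\in Y\Bigr\}.
$$

Let $J:\cH_K\to L^2_\rho$ be the inclusion, so that $J^*g=\int_XK_xg(x)\,d\rho_X(x)$. The {\bf covariance operator} is $T:=J^*J$ and the {\bf integral operator} is $L_K:=JJ^*$. The operators $T$, $T_\bx$ and $L_K$ are positive with norm at most $\kappa^2$. They need not be compact. The polar decomposition provides a partial isometry $V:L^2_\rho\to\cH_K$ with
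\begin{equation}\label{polar}
J^*=VL_K^{1/2},\qquad J=L_K^{1/2}V^*,\qquad JV=L_K^{1/2}.
\end{equation}
We shall work with
$$
W:=(T+\lambda I)^{-1/2},\qquad \|f\|_\lambda^2:=\|f\|_\rho^2+\lambda\|f\|_K^2 .
$$
Note that $\|Wf\|_\lambda=\|f\|_K$.

\begin{defn}
The {\bf capacity} of $(K,\rho_X)$ at level $\lambda$ is
$$
\cN(\lambda):=\int_X\|K_x^*(T+\lambda I)^{-1}K_x\|\,d\rho_X(x)=\int_X\|WK_x\|^2\,d\rho_X(x).
$$
\end{defn}

We always have $\cN(\lambda)\le\kappa^2/\lambda$. Replacing the operator norm in the first integral by the trace gives the effective dimension $\tr(T(T+\lambda I)^{-1})$ of \cite{CD}. The two agree for $m=1$. In general the capacity is the smaller one, by a factor of up to $m$.

The next condition, taken from \cite{FS,LMMG}, lets us treat the general case and its known refinement together.

\begin{defn}
Let $0<\alpha\le1$ and $D>0$. The {\bf embedding condition} with parameters $(\alpha,D)$ is
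\begin{equation}\label{embedding}
\|L_K^{\alpha/2}g\|_\infty\le D\|g\|_\rho,\qquad g\in L^2_\rho .
\end{equation}
\end{defn}

By (\ref{kappa}) and the last identity in (\ref{polar}), this holds automatically for $\alpha=1$ and $D=\kappa$. {\em Whenever $\alpha=1$ we take $D=\kappa$, so that this case carries no extra assumption.} From now on we fix $(\alpha,D)$ satisfying (\ref{embedding}) and set
$$
\ell:=D^2\lambda^{-\alpha}.
$$

\begin{lemma}\label{leverage}
For all $x$ outside a fixed $\rho_X$-null set, $\|f(x)\|_2^2\le\ell\|f\|_\lambda^2$ for every $f\in\cH_K$. Equivalently, $\|WK_x\|^2\le\ell$.
\end{lemma}
\begin{proof}
By (\ref{polar}), $Jf=L_K^{\alpha/2}g$ with $g=L_K^{(1-\alpha)/2}V^*f$. Since $\sigma^{1-\alpha}\le\lambda^{-\alpha}(\sigma+\lambda)$ for $\sigma\ge0$,
$$
\|g\|_\rho^2\le\lambda^{-\alpha}\bigl(\|L_K^{1/2}V^*f\|_\rho^2+\lambda\|V^*f\|_\rho^2\bigr)\le\lambda^{-\alpha}\|f\|_\lambda^2 .
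$$
Apply (\ref{embedding}) for $f$ in a countable dense subset of $\cH_K$, and use the continuity of point evaluations.
\end{proof}

\section{Controlling the Empirical Operator by Hoeffding's Decomposition}

The object of this section is the random operator
$$
A:=W(T_\bx+\lambda I)W=\frac1n\sum_{i=1}^nW(K_{x_i}K_{x_i}^*+\lambda I)W .
$$
Its mean is $I$, and for every sample
\begin{equation}\label{crude}
(1+\kappa^2/\lambda)^{-1}I\le A\le(1+\kappa^2/\lambda)I .
\end{equation}

The analyses in \cite{CD,FS,LMMG,LRRC} show that $\|A^{-1}\|$ is small with high probability. This cannot hold uniformly in $m$ for general kernels. Take the uniform measure on $X=\{0,1\}^m$, and let $K(x,x')$ be the diagonal matrix whose $j$-th entry is the product of the $j$-th coordinates of $x$ and $x'$. Then $\cH_K\cong\bR^m$, $\kappa=1$, $T=I/2$ and $\cN(\lambda)\le2$. If $m\ge2^n$, then with probability at least $1-1/e$ some coordinate vanishes on the whole sample. In that event $\|A^{-1}\|=1+1/(2\lambda)$.

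We shall need $A^{-1}$ only on one vector, which is a sum of functions of single observations. This suggests grading random vectors by the number of observations that interact in them. Let $\cL:=L^2(Z^n,\rho^n;\cH_K)$, with norm $\|F\|_\cL=(\bE\|F\|_K^2)^{1/2}$. By (\ref{crude}), $A$ acts samplewise as a bounded, self-adjoint, invertible operator on $\cL$.

\begin{defn}
For an integer $\nu\ge0$, the space $\cP_\nu$ of random functions of {\bf degree at most $\nu$} consists of the finite sums of elements of $\cL$ that each depend on at most $\nu$ of $z_1,\dots,z_n$.
\end{defn}

We recall the decomposition of Hoeffding \cite{ES,Hoeffding}. Integration over $z_i$ defines commuting orthogonal projections $\bE_i$ on $\cL$. The projections
$$
\Pi_S:=\prod_{i\in S}(I-\bE_i)\prod_{i\notin S}\bE_i,\qquad S\subseteq\{1,\dots,n\},
$$
are mutually orthogonal and sum to $I$. The space $\cP_\nu$ is the sum of their ranges over $|S|\le\nu$, and is therefore closed. Let $z_0=(x_0,y_0)$ be a further independent draw from $\rho$. Write $F^{(i)}$ for $F$ with $z_i$ replaced by $z_0$. For $F\in\cP_\nu$,
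\begin{equation}\label{energy}
\sum_{i=1}^n\bE\|F-F^{(i)}\|_K^2=2\sum_{i=1}^n\|F-\bE_iF\|_\cL^2=2\sum_S|S|\,\|\Pi_SF\|_\cL^2\le2\nu\|F\|_\cL^2 .
\end{equation}
Each summand of $A$ depends on one observation, so
\begin{equation}\label{raise}
A\cP_\nu\subseteq\cP_{\nu+1}.
\end{equation}

On functions of low degree, the quadratic form of $A$ is close to that of $I$. Set
$$
\eta_\nu:=\sqrt{2\nu\ell/n}.
$$

\begin{lemma}\label{comparison}
For every $F\in\cP_\nu$,
\begin{equation}\label{comp1}
\bigl|\langle AF,F\rangle_\cL^{1/2}-\|F\|_\cL\bigr|\le\eta_\nu\|F\|_\cL .
\end{equation}
If $\alpha=1$, then also
\begin{equation}\label{comp2}
\bigl|\langle AF,F\rangle_\cL^{1/2}-\|F\|_\cL\bigr|\le\eta_\nu\langle AF,F\rangle_\cL^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G:=WF\in\cP_\nu$, and put
$$
a_1^2:=\bE\|G(x_0)\|_2^2=\bE\|G\|_\rho^2,\qquad a_2^2:=\frac1n\sum_{i=1}^n\bE\|G(x_i)\|_2^2 .
$$
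Then
\begin{equation}\label{twoforms}
\|F\|_\cL^2=a_1^2+\lambda\|G\|_\cL^2,\qquad \langle AF,F\rangle_\cL=a_2^2+\lambda\|G\|_\cL^2 .
\end{equation}
Hence the left-hand side of (\ref{comp1}) is at most $|a_1-a_2|$. Exchanging $z_0$ and $z_i$ shows that $\bE\|G(x_i)\|_2^2=\bE\|G^{(i)}(x_0)\|_2^2$. By the triangle inequality in $L^2(Z^{n+1}\times\{1,\dots,n\};Y)$,
$$
|a_1-a_2|^2\le\frac1n\sum_{i=1}^n\bE\|(G-G^{(i)})(x_0)\|_2^2 .
$$
Lemma \ref{leverage} gives $\|(G-G^{(i)})(x_0)\|_2^2\le\ell\|F-F^{(i)}\|_K^2$ almost surely, and (\ref{comp1}) follows from (\ref{energy}).

If $\alpha=1$, then $\ell=\kappa^2/\lambda$. We use (\ref{kappa}) instead, and apply (\ref{energy}) to $G$:
$$
|a_1-a_2|^2\le\frac{2\nu\kappa^2}{n}\|G\|_\cL^2=\eta_\nu^2\,\lambda\|G\|_\cL^2 .
$$
By (\ref{twoforms}), this is at most $\eta_\nu^2\langle AF,F\rangle_\cL$.
\end{proof}

Let $A_\nu:\cP_\nu\to\cP_\nu$ be $A$ followed by the orthogonal projection onto $\cP_\nu$. It is self-adjoint, and by Lemma \ref{comparison} its spectrum satisfies
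\begin{align}
{\rm sp}(A_\nu)&\subseteq[(1-\eta_\nu)^2,(1+\eta_\nu)^2]&&\text{if }\eta_\nu\le1,\label{sp1}\\
{\rm sp}(A_\nu)&\subseteq[(1+\eta_\nu)^{-2},(1+\eta_\nu)^2]&&\text{for all $\nu$, if }\alpha=1.\label{sp2}
\end{align}

\begin{lemma}\label{polynomial}
If $F\in\cP_\nu$ and $P$ is a real polynomial of degree at most $d$, then $P(A)F\in\cP_{\nu+d}$ and
$$
\|P(A)F\|_\cL\le\max\{|P(\sigma)|:\sigma\in{\rm sp}(A_{\nu+d})\}\,\|F\|_\cL .
$$
\end{lemma}
\begin{proof}
By (\ref{raise}), $A^jF\in\cP_{\nu+d}$ for $0\le j\le d$. Induction gives $A^jF=A_{\nu+d}^jF$ for these $j$. Thus $P(A)F=P(A_{\nu+d})F$, and the spectral theorem applies.
\end{proof}

The inverse of $A$ is not a polynomial of low degree. We reach it by the classical Chebyshev iteration \cite{GV}, doubling the degree at each stage. By (\ref{sp2}), the square root of the condition number of $A_\nu$ grows at most linearly in $\nu$. This is just slow enough for every stage to contract by the same factor.

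\begin{prop}\label{inverse}
Let $\alpha=1$, and let $s$ be an integer with $12\le s\le n/(2\ell)$. Then
$$
\|A^{-1}F\|_\cL\le8\|F\|_\cL,\qquad F\in\cP_s .
$$
\end{prop}
\begin{proof}
For $j\ge1$ put $d_j:=2^{j-1}s$ and $\Lambda_j:=3\cdot2^j$. We have $\eta_{2d_j}\le2^{j/2}$ and $(1+2^{j/2})^2\le\Lambda_j$. By (\ref{sp2}),
$$
{\rm sp}(A_{2d_j})\subseteq I_j:=[\Lambda_j^{-1},\Lambda_j].
$$
Let $C_d$ be the Chebyshev polynomial of degree $d$, and define
$$
P_j(\sigma):=C_{d_j}\Bigl(\frac{\Lambda_j+\Lambda_j^{-1}-2\sigma}{\Lambda_j-\Lambda_j^{-1}}\Bigr)\Big/C_{d_j}\Bigl(\frac{\Lambda_j+\Lambda_j^{-1}}{\Lambda_j-\Lambda_j^{-1}}\Bigr),\qquad U_j(\sigma):=\frac{1-P_j(\sigma)}{\sigma}.
$$
Since $P_j(0)=1$, both are polynomials of degree at most $d_j$. Recall that $|C_d|\le1$ on $[-1,1]$ and that $C_d(w)\ge\frac12(w+\sqrt{w^2-1})^d$ for $w\ge1$. Hence, on $I_j$,
$$
|P_j|\le2\Bigl(\frac{\Lambda_j-1}{\Lambda_j+1}\Bigr)^{d_j}\le2e^{-2d_j/\Lambda_j}=2e^{-s/3}\le\frac1{25},\qquad |U_j|\le\frac{26}{25}\Lambda_j .
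$$

Set $F_0:=F$ and $F_j:=P_j(A)F_{j-1}$. By Lemma \ref{polynomial} and induction, $F_j\in\cP_{2^js}$ and
$$
\|F_j\|_\cL\le25^{-j}\|F\|_\cL,\qquad \|U_j(A)F_{j-1}\|_\cL\le\frac{26}{25}\Lambda_j\,25^{1-j}\|F\|_\cL .
$$
Moreover $A^{-1}F_{j-1}=U_j(A)F_{j-1}+A^{-1}F_j$, and $A^{-1}F_j\to0$ in $\cL$ by (\ref{crude}). Summing over $j$ yields
$$
\|A^{-1}F\|_\cL\le\frac{26}{25}\cdot6\sum_{j=0}^\infty\Bigl(\frac2{25}\Bigr)^j\|F\|_\cL=\frac{156}{23}\|F\|_\cL\le8\|F\|_\cL .
$$
\end{proof}

These mean-square estimates already give exponential confidence, because they can be applied to an exponentially small remainder.

\begin{theorem}\label{linearization}
Let $t\ge1$, and let $\tau$ satisfy
\begin{equation}\label{tau}
\tau\ge\begin{cases}t,&\alpha=1,\\ t+2\log(1+\kappa^2/\lambda),&\alpha<1,\end{cases}\qquad\text{and}\qquad n\ge1000\,\ell\tau .
\end{equation}
Put $\varepsilon:=15\sqrt{\ell\tau/n}$, so that $\varepsilon<\frac12$. For every $b\in\cP_1$, with probability at least $1-e^{-t}$,
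$$
\|A^{-1}b-b\|_K\le\varepsilon\bigl(2\|b\|_K+\|b\|_\cL\bigr).
$$
\end{theorem}
\begin{proof}
We may assume $\|b\|_\cL>0$. Let $d:=3+\lceil\tau/\log4\rceil$, so that $d+1\le6\tau$. Then $\eta:=\eta_{d+1}\le\sqrt{12\ell\tau/n}\le0.11$, and so $2\eta+\eta^2\le\varepsilon/2$. By (\ref{sp1}) and Lemma \ref{polynomial},
$$
F:=(I-A)^db\in\cP_{d+1},\qquad \|F\|_\cL\le(\varepsilon/2)^d\|b\|_\cL .
$$

Next, $\|A^{-1}F\|_\cL\le\Gamma\|F\|_\cL$ for the following $\Gamma$. If $\alpha=1$, take $\Gamma=8$ by Proposition \ref{inverse}, with $s=\lfloor n/(2\ell)\rfloor\ge\max\{12,d+1\}$. If $\alpha<1$, take $\Gamma=1+\kappa^2/\lambda$ by (\ref{crude}). In both cases Markov's inequality gives
\begin{equation}\label{markov}
{\rm Prob}\bigl\{\|A^{-1}F\|_K>\varepsilon^d\|b\|_\cL\bigr\}\le\Gamma^24^{-d}\le\frac{\Gamma^2e^{-\tau}}{64}\le e^{-t}.
\end{equation}

By considering $|1-\sigma|\le\varepsilon$ and $|1-\sigma|>\varepsilon$ separately, we see that
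$$
|\sigma^{-1}-1|^2\le4\varepsilon^2+\varepsilon^{2-2d}\sigma^{-2}(1-\sigma)^{2d},\qquad\sigma>0 .
$$
For each fixed sample, the spectral theorem for $A$ on $\cH_K$ now gives
$$
\|A^{-1}b-b\|_K\le2\varepsilon\|b\|_K+\varepsilon^{1-d}\|A^{-1}F\|_K .
$$
Together with (\ref{markov}), this proves the theorem.
\end{proof}

No independence between $A$ and $b$ is required in this theorem.

\section{Sharp Learning Rates of Multi-task Regularization Networks}

We follow the error decomposition of Smale and Zhou \cite{SmaleZhou}, as in \cite{GZ}, but measure the sampling error in $\|\cdot\|_\lambda$. Fix $r,p,\alpha\in(0,1]$ and positive constants $\kappa,D,M,R,Q$. A learning problem $(X,K,\rho)$ is called {\bf admissible} if the following hold.
\begin{enumerate}
\item[(A1)] The kernel satisfies (\ref{kappa}) and (\ref{embedding}).
\item[(A2)] $\|y\|_2\le M$ almost surely.
\item[(A3)] $f_\rho=L_K^rg$ for some $g$ with $\|g\|_\rho\le R$.
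\item[(A4)] $\cN(\lambda)\le(Q/\lambda)^p$ for all $\lambda>0$.
\end{enumerate}
For $\alpha=p=1$ and $Q=\kappa^2$, conditions (A1) and (A4) follow from (\ref{kappa}). Throughout this section, $t:=\log(2/\delta)\ge1$.

\subsection{Error Decomposition}

The data-free counterpart of the network is
$$
f_\lambda:=(T+\lambda I)^{-1}J^*f_\rho=J^*(L_K+\lambda I)^{-1}f_\rho .
$$
We split the error into a {\bf sampling error} and an {\bf approximation error}:
\begin{equation}\label{split}
\|f_{\bz,\lambda}-f_\rho\|_\rho\le\|f_{\bz,\lambda}-f_\lambda\|_\lambda+\|f_\lambda-f_\rho\|_\rho .
\end{equation}
Define
\begin{equation}\label{b}
\zeta(x,y):=WK_x(y-f_\lambda(x)),\qquad b:=\frac1n\sum_{i=1}^n\bigl(\zeta(z_i)-\bE\zeta\bigr)\in\cP_1 .
\end{equation}

\begin{prop}\label{identity}
We have $f_{\bz,\lambda}-f_\lambda=WA^{-1}b$. Consequently $\|f_{\bz,\lambda}-f_\lambda\|_\lambda=\|A^{-1}b\|_K$.
\end{prop}
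\begin{proof}
The mean of $\zeta$ is $W(J^*f_\rho-Tf_\lambda)=\lambda Wf_\lambda$. By (\ref{solution}),
$$
W(T_\bx+\lambda I)(f_{\bz,\lambda}-f_\lambda)=\frac1n\sum_{i=1}^n\zeta(z_i)-\lambda Wf_\lambda=b .
$$
The left-hand side equals $AW^{-1}(f_{\bz,\lambda}-f_\lambda)$.
\end{proof}

\subsection{Approximation Error}

The estimates needed here are of a standard kind \cite{FS,SmaleZhou}. We give a proof that does not use compactness.

\begin{theorem}\label{approximation}
Under (A1)--(A3),
\begin{equation}\label{approx}
\|f_\lambda-f_\rho\|_\rho\le R\lambda^r,\qquad \|y-f_\lambda(x)\|_2\le2M+\sqrt\ell\,R\lambda^r\ \text{ almost surely}.
\end{equation}
\end{theorem}
\begin{proof}
For $0\le\theta\le1$, the spectral theorem gives $\|L_K^\theta(L_K+\lambda I)^{-1}\|\le\lambda^{\theta-1}$. Also
$$
Jf_\lambda=L_K^{1+r}(L_K+\lambda I)^{-1}g,\qquad f_\rho-Jf_\lambda=\lambda L_K^r(L_K+\lambda I)^{-1}g .
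$$
The first estimate follows with $\theta=r$.

For the second, we factor out $L_K^{\alpha/2}$ and use (\ref{embedding}). If $2r\le\alpha$, the choice $\theta=1+r-\alpha/2$ gives $\|f_\lambda\|_\infty\le DR\lambda^{r-\alpha/2}=\sqrt\ell R\lambda^r$. If $2r>\alpha$, the choice $\theta=r-\alpha/2$ gives the same bound for $\|f_\rho-f_\lambda\|_\infty$. Since $\|y\|_2\le M$ and $\|f_\rho\|_\infty\le M$, the estimate holds in both cases.
\end{proof}

\subsection{Sampling Error}

We use Bousquet's form of Talagrand's inequality, applied to a countable dense subset of the unit ball of a Hilbert space.

\begin{lemma}\label{bousquet}{\rm\cite{Bousquet}}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered random vectors in a separable Hilbert space. Suppose that $\|\xi_1\|\le\tilde M$ almost surely and that $\bE\langle h,\xi_1\rangle^2\le w^2$ for all unit vectors $h$. Let $S=\|\sum_i\xi_i\|$. With probability at least $1-e^{-t}$,
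$$
S\le\bE S+\sqrt{2t(nw^2+2\tilde M\,\bE S)}+\frac{\tilde Mt}3\le2\,\bE S+w\sqrt{2nt}+\frac{4\tilde Mt}3 .
$$
\end{lemma}

\begin{theorem}\label{sampling}
Assume (A1)--(A3), and let $\lambda$ and $\tau$ satisfy (\ref{tau}). With confidence $1-\delta$,
$$
\|f_{\bz,\lambda}-f_\lambda\|_\lambda\le R\lambda^r+5M\sqrt{\frac{\cN(\lambda)}n}+4M\sqrt{\frac tn}.
$$
In particular, this holds for every bounded kernel as soon as $n\lambda\ge1000\kappa^2t$.
\end{theorem}
\begin{proof}
Write $a:=R\lambda^r$. By (A2),
$$
\bE\bigl(\|y-f_\lambda(x)\|_2^2\,\big|\,x\bigr)\le M^2+\|f_\rho(x)-f_\lambda(x)\|_2^2 .
$$
Lemma \ref{leverage} and (\ref{approx}) then give
$$
\bE\|\zeta\|_K^2\le\int_X\|WK_x\|^2\bigl(M^2+\|f_\rho(x)-f_\lambda(x)\|_2^2\bigr)d\rho_X(x)\le M^2\cN(\lambda)+\ell a^2 .
$$
If $\|h\|_K=1$, then $\|Wh\|_\rho\le1$ and $\|Wh\|_\infty^2\le\ell$. Therefore
$$
\bE\langle h,\zeta\rangle_K^2\le\int_X\|(Wh)(x)\|_2^2\bigl(M^2+\|f_\rho(x)-f_\lambda(x)\|_2^2\bigr)d\rho_X(x)\le M^2+\ell a^2 .
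$$
Centering does not increase these two moments. Finally, by (\ref{approx}),
$$
\|\zeta-\bE\zeta\|_K\le4M\sqrt\ell+2\ell a\quad\text{almost surely}.
$$

Since $\ell/n\le\ell t/n\le10^{-3}$, we have
$$
\beta:=\|b\|_\cL\le M\sqrt{\cN(\lambda)/n}+0.032\,a .
$$
By Lemma \ref{bousquet}, with probability at least $1-e^{-t}$,
$$
\|b\|_K\le2\beta+(M+\sqrt\ell\,a)\sqrt{\frac{2t}n}+\frac{4t}{3n}(4M\sqrt\ell+2\ell a)\le2\beta+1.6M\sqrt{\frac tn}+0.05\,a .
$$
By Theorem \ref{linearization}, with probability at least $1-e^{-t}$, we have $\|A^{-1}b\|_K\le2\|b\|_K+\beta/2$. Both events occur with probability at least $1-\delta$, and then
$$
\|A^{-1}b\|_K\le4.5M\sqrt{\cN(\lambda)/n}+3.2M\sqrt{t/n}+0.25\,a .
$$
Proposition \ref{identity} completes the proof.
\end{proof}

\subsection{Lower Bounds}

Three quantities govern the rate:
\begin{equation}\label{Deltas}
\Delta_1:=R^{\frac p{2r+p}}\Bigl(\frac{Q^pM^2}n\Bigr)^{\frac r{2r+p}},\qquad
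\Delta_2:=R\Bigl(\frac{D^2t}n\Bigr)^{\frac r\alpha},\qquad
\Delta_3:=M\sqrt{\frac tn}.
\end{equation}
By Lemma \ref{leverage}, (A4) always holds with $p=\alpha$ and $Q^\alpha=D^2$. For lower bounds we therefore assume that (A4) is at least this informative:
\begin{equation}\label{compatible}
p<\alpha,\qquad\text{or}\qquad p=\alpha\ \text{ and }\ Q^\alpha\le D^2 .
\end{equation}
Below, ``$n/t$ is large'' means that $n/t$ exceeds a constant depending only on $r,p,\alpha,\kappa,D,M,R,Q$.

We first reduce to one task. For finite $m$, let ${\bf1}$ be the vector of ones and set
\begin{equation}\label{B}
B:=\frac{I+{\bf1}{\bf1}^T}{m+1},\qquad\xi_*:=\frac{\bf1}{\sqrt m}.
\end{equation}
For $m=\infty$, let $B=I$ and let $\xi_*$ be any unit vector. In both cases $0<B\le I$ and $B\xi_*=\xi_*$.

\begin{lemma}\label{lift}
Consider an admissible scalar problem with kernel $k$ and regression function $f_\rho$. The $m$-task problem with kernel $K=kB$ and outputs $y\xi_*$ is admissible with the same parameters. For every $f:X\to Y$,
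$$
\|f-f_\rho\xi_*\|_\rho\ge\|\langle f,\xi_*\rangle_2-f_\rho\|_\rho .
$$
If $f\in\cH_\bx$, then $\langle f,\xi_*\rangle_2$ lies in the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$.
\end{lemma}
\begin{proof}
In an eigenbasis of $B$, the kernel $K$ is the direct sum of the scalar kernels $\beta_jk$, where $0<\beta_j\le1$ and $\max_j\beta_j=1$. Thus $L_K$ is the direct sum of the operators $\beta_jL_k$. Summing the squared scalar embedding inequalities over $j$ gives (A1). Condition (A2) is clear, and (A3) follows from $L_K^r(g\xi_*)=(L_k^rg)\xi_*$.

Let $T_k$ be the covariance operator of $k$. Then $K_x^*(T+\lambda I)^{-1}K_x$ is diagonal with entries $\langle k_x,(T_k+\lambda\beta_j^{-1}I)^{-1}k_x\rangle_k$. The largest entry corresponds to $\beta_j=1$, so $\cN(\lambda)$ is unchanged. The remaining claims follow by projecting onto $\xi_*$.
\end{proof}

The terms $\Delta_1$ and $\Delta_3$ limit every algorithm. The proof uses the standard methods of Assouad and Le Cam \cite[Chapter 2]{Tsybakov}, and the exponent in $\Delta_1$ is known \cite{CD}. We include it to track all the parameters.

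\begin{prop}\label{minimax}
Assume (\ref{compatible}), let $\delta\le\frac18$, and let $n/t$ be large. For every algorithm there is an admissible problem on which its error is at least $\max\{\Delta_1,\Delta_3\}/16$ with probability greater than $\delta$.
\end{prop}
\begin{proof}
By Lemma \ref{lift} we may take $m=1$. Outputs will take the values $\pm M$. For $0<\gamma\le\frac12$, the two such distributions with means $\pm\gamma M$ have Kullback--Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$.

{\em The term $\Delta_1$.} Put $d_*:=(R^2Q^{2r}n/M^2)^{p/(2r+p)}$, so that
$$
M\sqrt{d_*/n}=RQ^rd_*^{-r/p}=\Delta_1 .
$$
Let $d:=\lfloor d_*\rfloor$. For large $n$ we have $d_*/2\le d\le n$. Take the uniform measure on $X=\{1,\dots,d\}$ and let $\mu:=Qd^{-1/p}$. Set $k(i,i)=d\mu$ and $k(i,j)=0$ for $i\ne j$. Then $L_k=\mu I$, and
$$
\cN(\lambda)=\frac{d\mu}{\mu+\lambda}\le d(\mu/\lambda)^p=(Q/\lambda)^p .
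$$
Condition (A1) amounts to $Qd^{1-1/p}\le\kappa^2$ and $Q^\alpha d^{1-\alpha/p}\le D^2$. Both hold for large $d$ by (\ref{compatible}).

Let $\gamma:=\frac14\sqrt{d/n}$. For $\omega\in\{-1,1\}^d$ let $f_\rho(i)=\gamma M\omega_i$. Then (A3) holds because $\gamma M\le\Delta_1\le R\mu^r$. Changing one $\omega_i$ changes the law of the sample by divergence at most $4n\gamma^2/d=\frac14$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence, for uniformly random $\omega$, the sign of the prediction at $i$ differs from $\omega_i$ with probability at least $\frac14$.

For some $\omega$, the fraction of wrong signs therefore has mean at least $\frac14$. This fraction is then at least $\frac18$ with probability at least $\frac17>\delta$. In that event the error is at least $\gamma M/\sqrt8\ge\Delta_1/16$.

{\em The term $\Delta_3$.} Let $X$ be a single point and $k=\min\{\kappa^2,Q,D^{2/\alpha}\}$. Let $f_\rho=\pm\gamma M$ with $\gamma^2=t/(32n)$. Both problems are admissible when $n/t$ is large. The laws of the two samples have divergence at most $t/8$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov}, the two probabilities of predicting the wrong sign sum to at least $\frac12e^{-t/8}$. One of them is thus at least $\frac14e^{-t/8}$, which exceeds $2e^{-t}=\delta$ because $t\ge\log16$. A wrong sign causes an error of at least $\gamma M\ge\Delta_3/6$.
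\end{proof}

The term $\Delta_2$ limits every algorithm whose output lies in $\cH_\bx$. Rare inputs of high leverage are a known obstacle for linear predictors \cite{MVZ,Shamir}. The following construction makes such an input compatible with all of (A1)--(A4).

\begin{theorem}\label{span}
Let $2r\le\alpha$ and $\delta\le\frac18$, and let $n/t$ be large. There is an admissible problem, with two input points and noiseless outputs, for which
$$
{\rm Prob}\Bigl\{\inf_{f\in\cH_\bx}\|f-f_\rho\|_\rho\ge\Delta_2/7\Bigr\}>\delta .
$$
\end{theorem}
\begin{proof}
Again we may take $m=1$. Set
$$
q:=\frac t{4n}\le\frac12,\qquad\mu:=(D^2q)^{1/\alpha},\qquad h:=R(\mu/4)^r .
$$
Let $X=\{u,v\}$ with $\rho_X(\{v\})=q$. Let $e_1,e_2$ be the standard basis of $\bR^2$, and let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where
$$
\phi(u)=\sqrt{\frac\mu2}\,e_1,\qquad\phi(v)=\sqrt{\frac\mu{2q}}\,(e_1+e_2).
$$
The output is $h$ at $u$ and $0$ at $v$.

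We check admissibility. First, $k(u,u)\le k(v,v)=D^{2/\alpha}q^{1/\alpha-1}$. This equals $\kappa^2$ if $\alpha=1$, and is below $\kappa^2$ for small $q$ if $\alpha<1$. Let $(\sigma_j,\psi_j)$, $j=1,2$, be orthonormal eigenpairs of $L_k$. Then $\sum_j\sigma_j\psi_j(x)^2=k(x,x)$ and $\sum_j\psi_j(x)^2=1/\rho_X(\{x\})$. By H\"older's inequality,
$$
\sum_j\sigma_j^\alpha\psi_j(x)^2\le k(x,x)^\alpha\rho_X(\{x\})^{\alpha-1}\le(\mu/q)^\alpha q^{\alpha-1}=D^2 .
$$
The Cauchy--Schwarz inequality now gives (\ref{embedding}), and (A1) holds.

For small $q$ we have $h\le M$, which is (A2). Since $\tr L_k\le2\mu$, we have $\cN(\lambda)\le2(2\mu/\lambda)^p$, which gives (A4) for small $q$. Finally,
$$
f_\rho=h\sqrt{2/\mu}\,\langle e_1-e_2,\phi(\cdot)\rangle,
$$
so $\|L_k^{-1/2}f_\rho\|_\rho=\|f_\rho\|_k=2h/\sqrt\mu$. As $r\le\frac12$, H\"older's inequality gives
\begin{equation}\label{interpolation}
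\|L_k^{-r}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2r}\|f_\rho\|_k^{2r}.
\end{equation}
The right-hand side is at most $h(4/\mu)^r=R$, which is (A3).

All $n$ inputs equal $u$ with probability $(1-q)^n\ge e^{-2nq}=\sqrt{\delta/2}>\delta$. In that event every $f\in\cH_\bx$ is a multiple of $k(\cdot,u)$. Thus $f(u)=\theta h$ and $f(v)=\theta h/\sqrt q$ for some real $\theta$, and
$$
\|f-f_\rho\|_\rho^2=h^2\bigl((1-q)(1-\theta)^2+\theta^2\bigr)\ge h^2/3 .
$$
Since $h=4^{-r-r/\alpha}\Delta_2\ge\Delta_2/4$, the theorem follows.
\end{proof}

The problem in Theorem \ref{span} depends on $n$, as is usual for worst-case bounds. At the price of a logarithm, one problem works for all $n$.

\begin{prop}\label{fixed}
Let $0<r\le\frac12$. There are a continuous scalar kernel $k$ on a compact subset of $[0,1]$, a distribution $\rho$ with bounded outputs, and a constant $c>0$ with the following properties. We have $f_\rho\in L_k^r(L^2_\rho)$ and $\tr L_k^p<\infty$ for every $p>0$. For every $n\ge2$, with probability at least $\frac12$,
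$$
\inf_{f\in\cH_\bx}\|f-f_\rho\|_\rho\ge c\,n^{-r}(\log n)^{-2}.
$$
\end{prop}
\begin{proof}
Let $X$ consist of $0$ and the points $u_j=1/(2j)$ and $v_j=1/(2j+1)$, $j\ge2$. Give mass $j^{-2}$ to $u_j$, mass $4^{-j}$ to $v_j$, and the remaining mass to $0$. With an orthonormal family $\{e_j,e_j':j\ge2\}$, put
$$
\phi(0)=0,\qquad\phi(u_j)=2^{-j}e_j,\qquad\phi(v_j)=(e_j+e_j')/j .
$$
The kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is continuous. The output is $h_j:=4^{-jr}/j$ at $u_j$ and zero elsewhere.

Apart from the zero block at $0$, the operator $L_k$ is a direct sum of $2\times2$ blocks with traces $3\cdot4^{-j}/j^2$. Hence $\tr L_k^p<\infty$ for all $p>0$. The restriction $f_j$ of $f_\rho$ to $\{u_j,v_j\}$ satisfies $\|f_j\|_\rho\le h_j$ and $\|f_j\|_k=\sqrt2\,2^jh_j$. As in (\ref{interpolation}), $\|L_k^{-r}f_j\|_\rho\le\sqrt2/j$. These bounds are square summable, so $f_\rho\in L_k^r(L^2_\rho)$.

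Given $n\ge2$, choose $j\ge2$ with $2n\le4^j\le8n$. With probability at least $1-n4^{-j}\ge\frac12$, the point $v_j$ is not sampled. Every $f\in\cH_\bx$ then has $f(u_j)=\theta h_j$ and $f(v_j)=\theta h_j2^j/j$ for some $\theta$. Therefore
$$
\|f-f_\rho\|_\rho^2\ge\frac{h_j^2}{j^2}\bigl((1-\theta)^2+\theta^2\bigr)\ge\frac{(8n)^{-2r}}{2j^4},
$$
and $j\le\log_4(8n)$.
\end{proof}

\subsection{Ultimate Learning Rate}

The upper and lower estimates now combine into the main result.

\begin{theorem}\label{main}
Let $1\le m\le\infty$ and $r,p,\alpha\in(0,1]$. Consider the learning problems for which
\begin{itemize}
\item $\|K(x,x)\|\le\kappa^2$ for all $x$, and $\|y\|_2\le M$ almost surely,
\item $f_\rho=L_K^rg$ with $\|g\|_\rho\le R$,
\item $\cN(\lambda)\le(Q/\lambda)^p$ for all $\lambda>0$, which is automatic for $p=1$ and $Q=\kappa^2$,
\item the embedding condition (\ref{embedding}) holds, which is automatic for $\alpha=1$ and $D=\kappa$.
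\end{itemize}
Let $t=\log(2/\delta)\ge1$, and let $\Delta_1,\Delta_2,\Delta_3$ be given by (\ref{Deltas}). Put $\tau=t$ if $\alpha=1$, and $\tau=t+2\log\bigl(1+\kappa^2(n/D^2)^{1/\alpha}\bigr)$ if $\alpha<1$.

\smallskip\noindent
{\rm(i)} Choose
$$
\lambda=\max\biggl\{\Bigl(\frac{Q^pM^2}{R^2n}\Bigr)^{\frac1{2r+p}},\ \Bigl(\frac{1000D^2\tau}n\Bigr)^{\frac1\alpha}\biggr\}.
$$
For every such problem and every $n\ge1$, with confidence $1-\delta$,
\begin{equation}\label{final}
\|f_{\bz,\lambda}-f_\rho\|_\rho\le7R^{\frac p{2r+p}}\Bigl(\frac{Q^pM^2}n\Bigr)^{\frac r{2r+p}}+2R\Bigl(\frac{1000D^2\tau}n\Bigr)^{\frac r\alpha}+4M\sqrt{\frac tn}.
\end{equation}
For $\alpha=1$, the right-hand side is at most $2000(\Delta_1+\Delta_2+\Delta_3)$.

\smallskip\noindent
{\rm(ii)} Assume (\ref{compatible}), let $\delta\le\frac18$, and let $n/t$ be large. For every rule for choosing $\lambda$, even one that depends on the data, there is such a problem on which
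$$
\|f_{\bz,\lambda}-f_\rho\|_\rho\ge\frac{\Delta_1+\Delta_2+\Delta_3}{48}
$$
with probability greater than $\delta$. The same holds for every algorithm with output in $\cH_\bx$.
\end{theorem}
\begin{proof}
Write $\lambda=\max\{\lambda_1,\lambda_2\}$, in the order displayed. Since $\lambda\ge\lambda_2\ge(D^2/n)^{1/\alpha}$, both conditions in (\ref{tau}) hold. By (\ref{split}) and Theorems \ref{approximation} and \ref{sampling}, with confidence $1-\delta$,
$$
\|f_{\bz,\lambda}-f_\rho\|_\rho\le2R\lambda_1^r+2R\lambda_2^r+5M\sqrt{\frac{Q^p}{n\lambda_1^p}}+4M\sqrt{\frac tn}.
$$
As $R\lambda_1^r=M\sqrt{Q^p/(n\lambda_1^p)}=\Delta_1$, this is (\ref{final}).

For (ii), it suffices to force an error of at least $\max_j\Delta_j/16$. If the maximum is $\Delta_1$ or $\Delta_3$, we apply Proposition \ref{minimax}. This is always the case when $2r>\alpha$ and $n/t$ is large, because then $\Delta_2\le\Delta_3$. In the remaining case we apply Theorem \ref{span}.
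\end{proof}

The number of tasks enters only through the constants in the assumptions. It becomes visible when the kernel and the outputs are bounded entry by entry, as in \cite{GZ}.

\begin{coro}\label{entrywise}
Let $m<\infty$ and $0<r\le1$. Suppose that the entries of $K(x,x)$ are bounded by $\kappa_0^2$, that the coordinates of $y$ are bounded by $M_0$, and that (A3) holds. For a suitable $\lambda$, with confidence $1-\delta$, we have $\|f_{\bz,\lambda}-f_\rho\|_\rho\le2000\,\Psi$, where
$$
\Psi:=R^{\frac1{2r+1}}\Bigl(\frac{m^2\kappa_0^2M_0^2}n\Bigr)^{\frac r{2r+1}}+R\Bigl(\frac{m\kappa_0^2t}n\Bigr)^r+M_0\sqrt{\frac{mt}n}.
$$
Conversely, let $\delta\le\frac18$ and let $n/t$ be large in terms of $m,r,\kappa_0,M_0,R$. For every rule for choosing $\lambda$, there is such a problem on which the error is at least $\Psi/96$ with probability greater than $\delta$. It can be chosen with $X$ finite, $\rho_X$ of full support, and $K$ universal.
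\end{coro}
\begin{proof}
We have $\|K(x,x)\|\le\tr K(x,x)\le m\kappa_0^2$ and $\|y\|_2\le\sqrt mM_0$. The upper bound is Theorem \ref{main}(i) with $\alpha=p=1$, $Q=\kappa^2=m\kappa_0^2$ and $M=\sqrt mM_0$.

For the lower bound, apply part (ii) with $Q=\kappa^2=m\kappa_0^2/2$ and the same $M$. Each $\Delta_j$ decreases by a factor of at most $2$. The entries of $B$ in (\ref{B}) are at most $2/(m+1)$, and the outputs are multiples of $\xi_*$. Hence the constructed problems obey the entrywise bounds. Their input sets are finite, every point has positive mass, and their Gram matrices are nonsingular. Thus $\cH_K$ contains every function from $X$ to $Y$.
\end{proof}

At fixed confidence and for large $n$, Corollary \ref{entrywise} replaces (\ref{GZrate}) by
$$
m^{\frac{4r}{4r+2}}\,n^{-\frac{2r}{4r+2}}.
$$
Both exponents are better throughout $\frac12<r\le1$. For $r=1$, for instance, $m^{5/6}n^{-1/6}$ becomes $m^{2/3}n^{-1/3}$. The range $0<r\le\frac12$ is covered as well, and the upper bound needs neither universality of $K$ nor full support of $\rho_X$.

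The exponent $r/(2r+p)$ in Theorem \ref{main} is the classical one. To our knowledge, three features of the theorem are new.
\begin{enumerate}
\item The bound is uniform in $m$ for arbitrary bounded kernels. It needs neither the trace condition of \cite{CD} nor the separability of \cite{LMMG,MSMGL}. For bounded outputs, it gives the optimal exponent in the whole range $2r+p>\alpha$ known for scalar and separable kernels \cite{FS,LMMG}.
\item For $\alpha=1$, the dependence on $n$ and $\delta$ is exact. In particular, the network attains the optimal rate on the critical line $2r+p=1$ with no logarithmic loss. For $r\ge\frac12$ its dependence on $n$ and $\delta$ is jointly optimal among all algorithms.
\item For $\alpha=1$ and $2r+p<1$, the exact rate at fixed confidence is $n^{-r}$. The lower bound covers all methods with output in $\cH_\bx$, including spectral algorithms and gradient methods started at zero. On the single problem of Proposition \ref{fixed}, the estimator of \cite[Corollary 1]{JCO} has mean squared error $O(n^{-2r/(2r+p)})$ for every $p\in(0,1]$. For $r<\frac12$ the network cannot match this, so the truncation in \cite{JCO} cannot be dropped.
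\end{enumerate}

We close with the limits of the result. It assumes bounded outputs, whereas \cite{CD,FS,LMMG,LRRC} allow moment conditions, and its choice of $\lambda$ uses the parameters of the problem. For $\alpha<1$, the middle term of (\ref{final}) has $t+O(\log n)$ where the lower bound has $t$. At fixed confidence this matters only when $2r+p\le\alpha$. There the theorem shows that the exponent $r/\alpha$ obtained in \cite{FS} is exact for the network, but we do not know whether the logarithm is necessary.

\noindent{\bf Note on methods.} The exchange of a training point with a test point in Lemma \ref{comparison} is the standard device of stability and leave-one-out analysis; it is used for ridge regression in \cite{MR}. Hoeffding's decomposition is also used in \cite{NN}, to prove a different concentration inequality.

\end{document}
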